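# SHARP THRESHOLDS FOR LOCAL MAXIMUM LIKELIHOOD ESTIMATION IN THE THREE-PARAMETER LOGNORMAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

The likelihood function of the three-parameter lognormal distribution is unbounded, so a relative maximum is used in place of the maximum likelihood estimate. We determine when such a maximum exists, whether it is unique and how it is distributed, for large sample size $n$ and uniformly in the shape parameter $\lambda$. With probability tending to one there is at most one relative maximum. It exists with probability $\Phi(\sqrt{2n}-2\sqrt2|\lambda|)+o(1)$, and its existence can be read from two sample variances. The signed likelihood root for the threshold is asymptotically standard normal if and only if $\limsup\lambda^2/\ln n\le 1/2$, and its limits beyond this boundary are identified. The usual estimate of the shape is correctly centred only when $\lambda=o(n^{1/4})$. A corrected estimate always exists and is asymptotically normal, with the Fisher variance, uniformly over the whole parameter space.

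## 1 INTRODUCTION

Skewed data with an unknown bound are commonly fitted by the three-parameter lognormal distribution. In the form of Munro and Wixley (1970), this is the distribution of

$$X=\mu+\sigma\,\frac{e^{\lambda Z}-1}{\lambda},\qquad \sigma>0,\tag{1.1}$$

where $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. The threshold $\alpha_0=\mu-\sigma/\lambda$ is a lower bound for $\lambda>0$ and an upper bound for $\lambda<0$. The value $\lambda=0$ gives the embedded normal distribution (Cheng and Iles, 1990). Independent observations are written in decreasing order, $x_1>\cdots>x_n$.

The likelihood tends to infinity as the threshold approaches an extreme observation (Hill, 1963). One therefore uses a relative maximum, called the primary relative maximum (PRM) or the local maximum likelihood estimate (Cohen, 1951; Harter and Moore, 1966). Standard errors are taken from the Fisher information, and intervals for the threshold from the profile likelihood (Griffiths, 1980). This practice presumes that a relative maximum exists, that there is only one, and that it behaves like a regular estimate.

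Much of the literature concerns computation. Komori and Hirose (2004) gave a bisection algorithm which traces the profile likelihood in $\lambda$; see also Komori (2015). With it they could distinguish a failure of the search from a real absence of the PRM. Their simulation showed that absence is common: for $n=10$, the existence rate falls from $0.96$ at $\lambda=0.5$ to $0.28$ at $\lambda=2$.

The available theory does not account for this. For fixed $\lambda$, the classical Taylor argument produces a consistent and asymptotically normal root. It says nothing about other relative maxima, or about how large $n$ must be for a given $\lambda$. Woodroofe (1974) and Smith (1985) treated densities which behave like a fixed power at the threshold. Zhang and Shaby (2022) proved, for the generalized extreme value distribution at a fixed parameter, that the local estimate is the unique global maximizer over a restricted space. We know of no uniqueness theorem for the lognormal distribution, even at fixed $\lambda$, and of no formula for the existence rate.

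Here we settle all three presumptions for large samples, with no restriction on $\lambda$. Uniqueness holds everywhere in the parameter space. Existence has a sharp threshold at $|\lambda|=\sqrt n/2$, with a window of constant width. Regular behaviour ends much earlier: at $|\lambda|\sim\sqrt{(\ln n)/2}$ for inference on the threshold, and at order $n^{1/4}$ for the shape. We also repair the estimate of the shape, including in samples which have no PRM.

Section 2 gives inequalities valid for every data set. Section 3 proves existence and uniqueness, and Section 4 derives the limit distributions. Section 5 compares the results with published examples and simulations. Sections 6 and 7 contain a discussion and a summary.

## 2 STATIONARY POINTS OF THE PROFILE LIKELIHOOD

We first reduce the problem to one variable. Let $n\ge3$, place the origin in $(x_n,x_1)$, and put $I=(-1/x_1,-1/x_n)$. For $\theta\in I$ define

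$$h_\theta(x)=\frac{\ln(1+\theta x)}{\theta}=\int_0^1\frac{x\,du}{1+\theta xu}.\tag{2.1}$$

The members of (1.1) with positive likelihood are those under which $h_\theta(X)$ is $N(m,s^2)$ for some $\theta\in I$. Their threshold is $\alpha=-1/\theta$ and their shape is $\theta s$.

For fixed $\theta$, the likelihood has a single stationary point in $(m,s)$. It is the maximum and depends continuously on $\theta$. Hence the relative maxima with positive likelihood correspond one to one to those of

$$\ell=-\frac n2\ln\bigl(\langle h_\theta^2\rangle-\langle h_\theta\rangle^2\bigr)-\sum_{i=1}^n\ln(1+\theta x_i),$$

where $\langle\cdot\rangle$ denotes the sample average. Let $N$ be their number. We regard $\ell$ as a function of $\theta$ or of $\alpha$, as convenient.

The interval $I$ consists of the *lower branch* $\alpha<x_n$, the *upper branch* $\alpha>x_1$, and the point $\theta=0$. At $\theta=0$ the derivative of $\ell$ is a positive multiple of the third central sample moment, so this point is almost surely not stationary. On a branch, let $x_e$ be the observation nearest to $\alpha$, and call the direction towards $x_e$ *outward*. Set

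$$w_i=\ln|x_i-\alpha|,\quad S_i=\langle w\rangle-w_i,\quad q_i=\frac{e^{S_i}}{\langle e^S\rangle},$$

$$V=\langle S^2\rangle,\quad M=\langle qS\rangle,\quad D=S_e=\max_iS_i .$$

These quantities do not depend on the origin or the scale, and $V$ is the square of the fitted shape.

By (A.1) in the Appendix, the outward derivative of $\ell$ has the sign of $V-M$. With $g(t)=e^t-1-t$, the condition for stationarity is thus

$$\langle(S-V)e^S\rangle=\langle(S-V)g(S)\rangle=0.\tag{2.2}$$

The first equality always holds, because $\langle(S-V)(1+S)\rangle=0$. By (A.2), the second derivative at a stationary point has the sign of $-Q$, where

$$Q=\langle q^2(S-V+1)\rangle-1-2V.$$

Next we separate $x_e$ from the other observations. Let $nB$ be the sum of squares of the $w_i$, $i\ne e$, about their own mean. Then

$$V=B+\frac{D^2}{n-1}.\tag{2.3}$$

Every difference $|w_i-w_j|$ increases outward. Hence $D$ increases from $0$ to $\infty$, and $B$ increases to a limit $B_+$ on the lower branch and $B_-$ on the upper branch. We have $B_\pm=(n-1)v_\pm/n$, where

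- $v_+$ is the variance of the numbers $\ln(x_i-x_n)$, $i<n$;
- $v_-$ is the variance of the numbers $\ln(x_1-x_i)$, $i>1$.

Both variances have divisor $n-1$.

**Theorem 1** Put $D_*=(n-1)/2$ and

$$p(D)=D-\frac{D^2}{n-1}=\frac{n-1}{4}-\frac{(D-D_*)^2}{n-1}.$$

The following hold for every data set.

1) At a stationary point on a branch, $V\le D\le V+\ln n$ and $p(D)-\ln n\le B\le p(D)$.

2) At such a point, $Q\ge\langle q^2\rangle-1-2V$ and $\langle q^2\rangle\ge V^4/\langle S^4\rangle$.

3) A stationary point with $D\ge D_*+2\ln n$ is a strict relative minimum. Hence the fitted shape $\hat\lambda$ at any relative maximum satisfies $\hat\lambda^2<(n-1)/2+2\ln n$.

4) If $\max(B_+,B_-)<(n-1)/4-\ln n$, then $N\ge1$. ■

*Proof.* Since $\langle q\ln q\rangle\ge0$, we have $D\ge M\ge\ln\langle e^S\rangle\ge D-\ln n$. Also, (2.3) gives

$$V-M=B-p(D)+(D-M).$$

This proves 1). Under the hypothesis of 4), it also shows that $\ell$ decreases outward at the point $D=D_*$ of each branch. The maximum of $\ell$ between these two points is therefore interior, which proves 4).

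Let $q_*=e^V/\langle e^S\rangle$. At a stationary point $\langle q(S-V)\rangle=0$, and so

$$\langle q^2(S-V)\rangle=\langle q(q-q_*)(S-V)\rangle\ge0.$$

Hölder's inequality gives $V=\langle qS\rangle\le\langle S^4\rangle^{1/4}\langle q\rangle^{1/2}\langle q^2\rangle^{1/4}$. This proves 2).

For 3), put $\Delta=D-D_*\ge2\ln n$. By 1), $nB\le n^2/4$. The $S_i$ with $i\ne e$ have mean $-D/(n-1)$, so

$$D-S_i\ge\frac{nD}{n-1}-\frac n2\ge\Delta\qquad(i\ne e).$$

Since $q_i/n\le e^{S_i-D}$, it follows that $D-V=\langle q(D-S)\rangle\le(n-1)\Delta e^{-\Delta}$. Using $\langle q^2\rangle\le n$, we obtain

$$Q\le n(1+D-V)-1-2V=-2\Delta+(n+2)(D-V)<0.\qquad\square$$

Statement 3) supplies a finite search range for any algorithm which traces the profile in $\lambda$. For example, the range $|\lambda|\le6$ of Komori and Hirose (2004) misses no relative maximum when $n\le56$. Statement 1) says that, up to $\ln n$, the likelihood equation is $B=p(D)$. The height $(n-1)/4$ of this parabola is the source of the existence threshold.

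## 3 EXISTENCE AND UNIQUENESS

Let $J\subset I$ be the closed interval between the points $D=D_*-\sqrt n$ of the two branches.

**Theorem 2** Let the sample come from (1.1). As $n\to\infty$, the following hold uniformly over all $(\lambda,\mu,\sigma)$.

1) With probability tending to one, $N=1$ if $\max(v_+,v_-)<n/4$, and $N=0$ otherwise.

2) With probability tending to one, if $N=1$ then the PRM lies in $J$ and is the only stationary point there. In particular it maximizes $\ell$ on $J$.

3) The existence rate satisfies

$$P(N=1)=P\bigl(4\lambda^2\chi^2_{n-1}\le n^2\bigr)+o(1)=\Phi\bigl(\sqrt{2n}-2\sqrt2\,|\lambda|\bigr)+o(1).\qquad■$$

*Proof.* By reflection and the subsequence principle, it suffices to treat $\lambda=\lambda_n\ge0$ with $\lambda\to\lambda_\infty\in[0,\infty]$. Let $z_1>\cdots>z_n$ be the underlying normal sample. The following elementary facts hold in probability.

- The empirical distribution of the $z_i$ tends to $N(0,1)$, and $\langle e^{k|z|}\rangle$ converges for every integer $k$.
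- Both $z_1$ and $-z_n$ are $(1+o(1))\sqrt{2\ln n}$.
- The gaps $z_1-z_2$ and $z_{n-1}-z_n$ exceed $1/n$.
- At most $n^{4/5}$ of the $z_i$ lie outside $[z_n/2,z_1/2]$.

After passing to a further subsequence they hold almost surely for large $n$, and we argue with a fixed outcome. The letter $C$ denotes constants independent of $n$, $i$ and $\alpha$.

The main step is the claim

$$Q>0\ \text{ at every stationary point in }J,\text{ for all large }n.\tag{3.1}$$

It implies that $J$ contains at most one stationary point, since a relative minimum lies between any two strict relative maxima. Suppose in addition that

$$\max(B_+,B_-)<(n-1)/4-2\ln n.\tag{3.2}$$

Then $N\ge1$ by Theorem 1, 4). By Theorem 1, 1), no stationary point has $|D-D_*|\le\sqrt n$. By Theorem 1, 3), those with larger $D$ are minima. Hence $N=1$ and the conclusion of 2) holds. It remains to prove (3.1) and to treat the samples which violate (3.2).

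We note one further consequence of Theorem 1, 1). On a branch where $B$ is bounded, every stationary point satisfies

$$D\le3\ln n\quad\text{or}\quad D\ge n-1-3\ln n.\tag{3.3}$$

### 3.1 Bounded Shapes

Let $\lambda_\infty<\infty$, and take $x_i=(e^{\lambda z_i}-1)/\lambda$. Every $\theta\in I$ satisfies

$$-1/z_1<\theta<\lambda+1/|z_n|.$$

We first show that, for each $k$,

$$\sup_{\theta\in I}\ \frac1n\sum_{i\ne e}|h_\theta(x_i)|^k\le C.\tag{3.4}$$

If $\theta x_i\ge0$, then $|h_\theta(x_i)|\le|x_i|$. Otherwise put $\rho(t)=-t^{-1}\ln(1-t)$, an increasing function. On the upper branch, convexity gives $x_i/x_1\le z_i/z_1$, so $|h_\theta(x_i)|\le x_i\rho(z_i/z_1)$. On the lower branch, concavity of $1-e^{-\lambda t}$ gives

$$1-x_i/x_n\ge e^{\lambda z_i}(1-z_i/z_n).$$

Since $|x_n|\le\min(|z_n|,1/\lambda)$, we obtain

$$|h_\theta(x_i)|\le|x_n|\,|\ln(1-x_i/x_n)|\le|z_i|\{1+\rho(z_i/z_n)\}.$$

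The factor $\rho$ is at most $\rho(1/2)$, except for at most $n^{4/5}$ indices. For those indices the whole bound is $n^{o(1)}$. This proves (3.4).

It follows that $B_\pm$ are bounded, so (3.2) and (3.3) hold. Only (3.1) has to be proved. Suppose that it fails along a subsequence, at stationary points $\theta\to\theta_*\in[0,\lambda_\infty]$. These points have $D\le3\ln n$.

Write $h_i=h_\theta(x_i)$, so that $S_i=-\theta(h_i-\langle h\rangle)$. If $|\theta x_e|\le1/2$, then $|h_e|\le2|x_e|$. Otherwise $|h_e-\langle h\rangle|=D/|\theta|\le2|x_e|D$. In both cases $|h_e|=n^{o(1)}$, so (3.4) extends to the full sample. Therefore the empirical distribution of the $h_i$ converges, with all its moments, to that of $h_{\theta_*}(X)$. Here $X$ follows (1.1) with parameters $(\lambda_\infty,0,1)$. There are four cases.

*Case (a): $0<\theta_*<\lambda_\infty$.* Since $1+\theta x_i\ge1-\theta/\lambda$, the $S_i$ are bounded above. Passing to the limit in (2.2) gives

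$$\operatorname{Cov}(W,e^{-W})+\operatorname{Var}W\cdot Ee^{-W}=0,\qquad W=\ln(1+\theta_*X).\tag{3.5}$$

Now $W=G(Z)$, where $G'$ is positive, bounded and strictly increasing. The Gaussian covariance identity (Houdré and Pérez-Abreu, 1995) states that $\operatorname{Cov}(W,\psi(W))=E[\psi'(W)\tau(Z)]$ for smooth $\psi$ with bounded derivative on the range of $W$, where

$$\tau(z)=G'(z)\int_0^1EG'\bigl(tz+\sqrt{1-t^2}\,Z\bigr)\,dt .$$

The left side of (3.5) therefore equals $-\operatorname{Cov}(\tau(Z),e^{-G(Z)})$. This is positive, because $\tau$ is strictly increasing and $e^{-G}$ is strictly decreasing. We have a contradiction.

*Case (b): $\theta_*=\lambda_\infty>0$.* The limit distribution of $S$ is $N(0,V_*)$, with $V_*=\lambda_\infty^2$. The function $(t-V)e^t$ is bounded below, so (2.2) shows that $e^S$ is uniformly integrable. Thus $\langle e^S\rangle\to e^{V_*/2}$. Fatou's lemma, applied to $(S-V+1)e^{2S}$, gives

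$$\liminf Q\ge e^{V_*}(1+V_*)-1-2V_*>0,$$

again a contradiction.

*Case (c): $\theta_*=0<\lambda_\infty$.* We have $\langle|S|^k\rangle=O(|\theta|^k)$ and $\langle S^3\rangle=-\theta^3(m_3+o(1))$, where $m_3>0$ is the third central moment of $X$. The cubic Taylor polynomial of $(t-V)e^t$, evaluated at $S$, has average $\langle S^3\rangle/2+O(\theta^4)$. The fourth derivative of this function is bounded below on the whole line. Hence the left side of (2.2) is positive if $\theta<0$. If $\theta>0$, the $S_i$ are bounded above, the remainder is $O(\theta^4)$, and the left side is negative. So the point cannot be stationary.

*Case (d): $\lambda_\infty=0$.* Now $V\sim\theta^2$, $\langle S^4\rangle\sim3V^2$ and $\langle|S|^k\rangle=O(|\theta|^k)$. The function $(t-V)g(t)$ is at least a positive multiple of $e^t$ for $t>2$, and is $O(|t|^3+Vt^2)$ for $t\le2$. By (2.2), the indices with $S_i>2$ thus contribute $O(|\theta|^3)$ to $A=\langle e^S\rangle$. It follows that

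$$A=1+V/2+O(|\theta|^3),\qquad A^2=2A-1+V^2/4+O(|\theta|^5).$$

Using (2.2) once more, we get $A^2Q=\langle\Psi(S)\rangle-V^2/4+O(|\theta|^5)$, where

$$\Psi(t)=(t-V+1)e^{2t}-(1+2V)(2e^t-1)-6(t-V)e^t .$$

The sixth derivative of $\Psi$ is bounded below, uniformly for $V\le1$. Taylor's formula gives, for all real $t$,

$$\Psi(t)\ge3V-5t-(3+V)t^2-Vt^3+\Bigl(\tfrac{11}{12}-CV\Bigr)t^4-C|t|^5-Ct^6 .$$

Consequently

$$A^2Q\ge\tfrac{11}{12}\langle S^4\rangle-\tfrac54V^2+O(|\theta|^5)=\bigl(\tfrac32+o(1)\bigr)V^2>0.$$

This last contradiction proves (3.1). The theorem follows for bounded shapes, where all three quantities in 3) tend to one.

### 3.2 Large Shapes

Let $\lambda\to\infty$, and take $x_i=e^{\lambda z_i}$. Put $\eta_i=-\ln(1-e^{-|z_i-z_e|})$ for $i\ne e$. The sampling facts above give

$$\max_{i\ne e}\eta_i\le\ln(2n),\qquad\frac1n\sum_{i\ne e}\eta_i^k\to0\quad(k\ge1).\tag{3.6}$$

For nonnegative data $u$, write $\bar u=\langle u\rangle$ and $c(u)=\langle u^2\rangle/\bar u^2$. If $F$ is convex and increasing with $F(0)=0$, then $c(F(u))\ge c(u)$. To see this standard fact, scale $F$ so that the means agree. Then $F(u)-u$ changes sign from negative to positive while $F(u)+u$ increases, so $\langle F(u)^2-u^2\rangle\ge0$.

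For $u^\circ_i=\ln(1+x_i)=\lambda\max(z_i,0)+O(1)$, we have $c(u^\circ)\to\pi>3$. We use this on the first two of the following three ranges.

*The range $\alpha\le-1$.* Put $u_i=\ln(1+x_i/|\alpha|)$. This is a convex increasing function of $u_i^\circ$ which vanishes at zero, so $c(u)>3$. Let $k(u)=u-1+e^{-u}$. We have

$$M=\bar u-\frac{\langle ue^{-u}\rangle}{\langle e^{-u}\rangle},\qquad\frac1{\langle e^{-u}\rangle}\ge1+\langle1-e^{-u}\rangle,\qquad ue^{-u}\ge u-2k(u).$$

Therefore

$$V-M\ge\langle uk\rangle-\bar u^2+\langle1-e^{-u}\rangle\langle ue^{-u}\rangle\ge\langle uk\rangle-3\bar u\langle k\rangle .$$

Since $k(u)/u$ increases, Chebyshev's association inequality with weights $u$ gives $\langle uk\rangle\ge c(u)\bar u\langle k\rangle$. Hence $V>M$, and this range has no stationary point.

*The upper branch.* Put $u_i=-\ln(1-x_i/\alpha)$, so that $S=u-\bar u$. Again $c(u)>3$, that is, $V>2\bar u^2$. As $u_i\le\eta_i$ for $i>1$, we have $B_-\to0$, and (3.3) applies.

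At a point with $D\le3\ln n$ we have $\bar u\to0$. The Cauchy–Schwarz inequality $V^2=\langle Su\rangle^2\le\bar u\langle S^2u\rangle$ then gives

$$\langle S^3\rangle=\langle S^2u\rangle-\bar uV>\frac{V^2}{2\bar u}>V^2.$$

The ratio $g(t)/t^2$ is increasing. Chebyshev's inequality with weights $S^2$ gives

$$\langle(S-V)g(S)\rangle\ge\langle g(S)\rangle\bigl(\langle S^3\rangle/V-V\bigr)>0.$$

So such a point is not stationary. All stationary points of this branch are minima outside $J$.

*The range $-1<\alpha<x_n$.* For $i<n$ we have $\lambda z_i-\eta_i\le w_i\le u_i^\circ$. Moreover, $B$ exceeds its value at $\alpha=-1$, which is $\lambda^2\{1/2-1/(2\pi)+o(1)\}$. Together with (3.6), this gives

$$V\ge\lambda^2/3,\qquad\langle S^4\rangle\le C(V^2+D^4/n),\qquad\max_{i<n}S_i\le C\sqrt V\ln n.\tag{3.7}$$

Consider a stationary point in $J$. If $V\le\sqrt n$, then $D\le V+\ln n$ and (3.7) give

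$$(1+2V)\langle S^4\rangle/V^4\le C(1/V+V/n)\to0.$$

Thus $Q>0$ by Theorem 1, 2). If $V>\sqrt n$, then (3.7) gives $D-S_i\ge\sqrt n/2$ for $i<n$. Hence $q_n=n-o(1)$, and

$$Q\ge n-1-2D-o(1)>0.$$

This proves (3.1).

It remains to examine (3.2). Let $\chi^2=\sum(z_i-\bar z)^2$, which has the $\chi^2_{n-1}$ distribution. Removing $z_n$ changes this sum of squares by $O(\ln n)$. Since $|\ln(x_i-x_n)-\lambda z_i|\le\eta_i$, the triangle inequality and (3.6) give

$$\sqrt{nB_+}=\lambda\chi+o(\sqrt n+\lambda).\tag{3.8}$$

Suppose that $B_+>(n-1)/4+1$, so that $\lambda\ge\sqrt n/3$. At a stationary point with $-1<\alpha<x_n$ we would have $D\ge\lambda^2/3$. Hence

$$\ln(x_n-\alpha)\le C\lambda-\lambda^2/3,\qquad\text{whereas}\qquad\ln(x_i-x_n)\ge-C\lambda\ln n\quad(i<n).$$

Each $w_i$, $i<n$, would then be within $e^{-\lambda^2/4}$ of $\ln(x_i-x_n)$. This forces $B>(n-1)/4$, contrary to Theorem 1, 1). Therefore $N=0$.

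The only undecided samples have $\sqrt{nB_+}=n/2+O(\ln n)$. We may assume that $\lambda/\sqrt n$ has a limit in $[0,\infty]$. Recall that $\chi-\sqrt n\Rightarrow N(0,1/2)$. If the limit of $\lambda/\sqrt n$ differs from $1/2$, then (3.8) excludes these samples at once. If it equals $1/2$, they confine $\chi$ to within $o(1)$ of $n/(2\lambda)$, an event of vanishing probability.

This proves 1), 2) and $P(N=1)=P(\lambda\chi\le n/2)+o(1)$. The last expression in 3) follows from the normal limit of $\chi-\sqrt n$. □

Thus the PRM is unambiguous with probability tending to one, and $n\approx4\lambda^2$ observations are needed for it to exist. The criterion in 1) requires neither iteration nor a graph.

## 4 LIMIT DISTRIBUTIONS

### 4.1 The Threshold

Let $\lambda=\lambda_n>0$. Denote by $\hat\theta$ and $\theta_0$ the positions in $I$ of the estimated threshold $\hat\alpha$ and the true threshold $\alpha_0$. The signed likelihood root is

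$$R=\operatorname{sgn}(\hat\theta-\theta_0)\sqrt{2\{\ell(\hat\theta)-\ell(\theta_0)\}}.$$

The event $R>0$ means that $\alpha_0<\hat\alpha<x_n$. At $\alpha_0$ we have $D=\lambda(\bar z-z_n)$. So for $\lambda=O(\sqrt n)$, Theorem 2 shows that $R$ is defined on the event $N=1$, apart from a set of vanishing probability.

Define $a=a_n$ by $\Phi(-a)=1/n$, so that $a\sim\sqrt{2\ln n}$, and put $\kappa_n=a/\lambda$. For $1\le\kappa<2$, let $Y_1<Y_2<\cdots$ be a Poisson process with $y^\kappa$ expected points in $(0,y)$. Set

$$K_\kappa(t)=\lim_{r\to\infty}\Bigl\{\kappa r^{\kappa-1}t+(\kappa-1)\sum_{Y_j\le r}\ln(1-t/Y_j)\Bigr\},\qquad t<Y_1.$$

**Theorem 3** Suppose that $\limsup\lambda/\sqrt n<1/2$.

1) If $\liminf\kappa_n\ge2$, then $R\Rightarrow N(0,1)$.

2) If $\kappa_n\to\kappa\in(1,2)$, then $R\Rightarrow\operatorname{sgn}(T)\sqrt{2K_\kappa(T)}$, where $T$ is the unique maximizer of $K_\kappa$. Moreover, $P(R>0)\to1/\kappa$.

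3) If $\kappa_n\to1$ and $\lambda-a\to\beta\in[-\infty,\infty)$, then $R\Rightarrow\sqrt{\chi_2^2+\beta_+^2}$, where $\beta_+=\max(\beta,0)$.

4) If $\lambda-a\to\infty$, then $R\to+\infty$ in probability.

In particular, $R\Rightarrow N(0,1)$ if and only if $\limsup\lambda^2/\ln n\le1/2$. ■

*Proof.* Every sequence has a subsequence of one of the four types. In 2)–4), the limit of $P(R>0)$ exceeds $1/2$. So the last assertion follows from the others.

*Bounded shapes.* Let $\lambda\to\lambda_\infty<\infty$, and take $(\theta,m,s)=(\lambda,0,1)$ as the true value. With probability tending to one,

$$1+\theta x_i\ge e^{\lambda z_i}/2\qquad\text{for all }i\text{ and all }|\theta-\lambda|\le n^{-1/3}.$$

By (2.1), the derivatives of the log-density up to order three are then bounded by $Ce^{C|z_i|}$ in this neighbourhood. The scores at the true value are

$$z,\qquad z^2-1,\qquad\frac{z^2}{\lambda}-\frac{1-e^{-\lambda z}}{\lambda}\Bigl(1+\frac z\lambda\Bigr),$$

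the last being $z^3/2-z$ at $\lambda=0$. They are continuous in $\lambda$ and linearly independent. The information identities hold because the density and its derivatives vanish at the threshold.

The classical Taylor argument therefore applies along the sequence. It gives a relative maximum which is asymptotically normal with the inverse Fisher covariance, and whose signed root tends to $N(0,1)$. By Theorem 2 this maximum is the PRM.

*Reduction for large shapes.* From now on let $\lambda\to\infty$, $x_i=e^{\lambda z_i}$ and $\alpha_0=0$. Put $\delta_i=\ln(1-\alpha/x_i)$ and $s_z^2=\chi^2/n=1+O_p(n^{-1/2})$. Then

$$\ell(\alpha)-\ell(\alpha_0)=-\frac n2\ln(1+\varepsilon)-\sum\delta_i,\tag{4.1}$$

where

$$n\varepsilon=\frac1{s_z^2}\Bigl\{\frac2\lambda\sum(z_i-\bar z)\delta_i+\frac1{\lambda^2}\sum(\delta_i-\bar\delta)^2\Bigr\}.$$

Put $U=\sum\{|\delta_i|(1+|z_i|/\lambda)+\delta_i^2/\lambda^2\}$, so that $n\varepsilon=O_p(U)$. Uniformly on any set of $\alpha$ where $U=o_p(\sqrt n)$, expansion of (4.1) gives

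$$\ell(\alpha)-\ell(\alpha_0)=K+o_p(1),\qquad K=-\sum\Bigl\{\delta_i\Bigl(1+\frac{z_i}\lambda\Bigr)+\frac{\delta_i^2}{2\lambda^2}\Bigr\}.\tag{4.2}$$

Here $K$ is the log-likelihood ratio for a pure shift by $\alpha$.

*Statement 1).* Put $\gamma_n=[\{1+(2\lambda-a)_+\}/a]^{1/2}$, which tends to zero. Define $b>0$ by $n\phi(b)/b=\gamma_n$. Then $b\ge a$ for large $n$, $b\sim a$, and $P(z_n\le-b)\le\gamma_n$. Let $E'$ denote expectation restricted to $Z>-b$, and put

$$\nu^2=nE'e^{-2\lambda Z}=ne^{2\lambda^2}\Phi(b-2\lambda).$$

We claim that

$$(1+b/\lambda)e^{\lambda b}=o(\nu).\tag{4.3}$$

If $\lambda\le b/4$, this follows from $e^{2\lambda b-2\lambda^2}\le e^{3b^2/8}=n^{3/4+o(1)}$. Otherwise $1+b/\lambda\le5$, and the bound $\Phi(t)/\phi(t)\ge1/\{1+(-t)_+\}$ gives

$$\nu^2e^{-2\lambda b}=n\phi(b)\frac{\Phi(b-2\lambda)}{\phi(b-2\lambda)}\ge\frac1{\gamma_n}.$$

Under the weight $e^{-2\lambda Z}1_{\{Z>-b\}}$, the variable $Z+2\lambda$ is standard normal conditioned to exceed $2\lambda-b$. Since $(2\lambda-b)_+=o(\lambda)$, we have $Z/\lambda\to-2$ in mean square under this weight. For the score $\xi=e^{-\lambda Z}(1+Z/\lambda)$ it follows that

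$$nE'\xi^2\sim\nu^2,\qquad nE'\xi=n\phi(b)e^{\lambda b}/\lambda=o(\nu).$$

By (4.3) the truncated scores are uniformly $o(\nu)$. Lindeberg's theorem gives $\Xi=K'(0)/\nu\Rightarrow N(0,1)$.

For $|\alpha|\le C/\nu$, (4.3) gives $\max|\delta_i|\to0$. The same estimates and Chebyshev's variance inequality give, uniformly,

$$K''(\alpha)=\sum\frac{1+z_i/\lambda+(\delta_i-1)/\lambda^2}{(x_i-\alpha)^2}=-\nu^2\{1+o_p(1)\}.$$

Also $U=O_p(ne^{\lambda^2/2}/\nu)$, and so

$$U^2/n=O_p\bigl(e^{-\lambda^2}/\Phi(b-2\lambda)\bigr)=o_p(1).$$

By (4.2), the increment of $\ell$ at $\alpha=t/\nu$ is $t\Xi-t^2/2+o_p(1)$, uniformly for bounded $t$. This produces a relative maximum, which is the PRM by Theorem 2. Hence $\nu\hat\alpha=\Xi+o_p(1)$ and $R=\Xi+o_p(1)$.

*Statements 2) and 3).* Let $\kappa_n\to\kappa\in[1,2)$, and rescale by $y_i=e^{\lambda a}x_i$ and $t=e^{\lambda a}\alpha$. The intensity of the points $y_i$ is

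$$f_n(y)=c_n\kappa_ny^{\kappa_n-1}\exp\Bigl\{-\frac{(\ln y)^2}{2\lambda^2}\Bigr\},\qquad c_n=\frac{n\phi(a)}a\to1.$$

Thus $(y_n,y_{n-1},\ldots)\Rightarrow(Y_1,Y_2,\ldots)$, and $K=\sum\ln\{f_n(y_i-t)/f_n(y_i)\}$.

Let $|t|\le C$ and $r>2C+2$. A term with $y_i>r$ equals

$$-t\,f_n'(y_i)/f_n(y_i)+O\bigl((1+\ln y_i)/y_i^2\bigr).$$

The sum of $f_n'/f_n$ over these points has mean $-f_n(r)\to-\kappa r^{\kappa-1}$. Its variance, and the mean of the sum of the remainders, are bounded by a constant times

$$\int_r^\infty(1+\ln y)^2y^{\kappa_n-3}\,dy .$$

This tends to zero as $r\to\infty$, uniformly for large $n$. The same bound shows that the limit defining $K_\kappa$ exists. The terms with $y_i\le r$ converge to $(\kappa-1)\ln(1-t/Y_j)$.

Hence $K\Rightarrow K_\kappa$, uniformly on compact subsets of $t<Y_1$. For the sum over $i<n$, the convergence is uniform up to $t=y_n$. Further, the indices $i<n$ contribute

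$$O_p\bigl(1+ne^{\lambda^2/2-\lambda a}\bigr)=O_p\bigl(ae^{(a-\lambda)^2/2}\bigr)=O_p(n^{1/3})$$

to $U$. So (4.2) holds uniformly on $\{|t|\le C,\ |\delta_n|\le n^{1/5}\}$.

Let $\kappa>1$. Then $K_\kappa$ is strictly concave and tends to $-\infty$ as $t\uparrow Y_1$. As $t\to-\infty$,

$$K_\kappa'(t)=K_\kappa'(0)+(\kappa-1)\sum_j\Bigl(\frac1{Y_j}-\frac1{Y_j-t}\Bigr)\to+\infty,$$

because $\sum1/Y_j=\infty$. Thus $T$ exists and is unique. By Theorem 2 the rescaled PRM converges to $T$, which gives the limit of $R$.

Finally, $T>0$ if and only if $K_\kappa'(0)>0$. This variable is a compensated Poisson sum of the jumps $-(\kappa-1)/Y_j$. It is therefore stable of index $\kappa$, with mean zero and no positive jumps. Such a variable is positive with probability $1/\kappa$ (Bertoin, 1996, Chapter VIII). This proves 2).

Let $\kappa=1$. The terms with $i<n$ add up to $t+o_p(1)$, uniformly on $0\le t<y_n$. With $d=-\delta_n/\lambda\ge0$, the remaining term is

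$$d(\lambda+z_n)-d^2/2,\qquad z_n=-a+o_p(1).$$

It is at most $\beta_+^2/2+o_p(1)$. If $\beta>0$, take $d=\lambda+z_n$. If $\beta\le0$, take $d=L/\lambda$ and let $L\to\infty$ after $n$. In both cases the bound is approached while $t/y_n\to1$. So the maximum of $\ell(\alpha)-\ell(\alpha_0)$ on

$$\mathcal A=\{0\le\alpha<x_n,\ |\delta_n|\le n^{1/5}\}\subset J$$

is $y_n+\beta_+^2/2+o_p(1)$.

This maximum is positive with probability tending to one, so Theorem 2, 2) gives $\hat\alpha>0$. At the PRM, (3.8) and Theorem 1, 1) give

$$D/2\le p(D)\le B_++\ln n=O_p(\ln n).$$

By (3.6), $D\ge(1-1/n)|\delta_n|-o_p(1)$. Hence $\hat\alpha\in\mathcal A$. Since $2Y_1$ has the $\chi_2^2$ distribution, 3) follows.

*Statement 4).* Whenever $\limsup\kappa_n<2$, we have

$$\sup_{0\le\alpha<x_n}\ \sum_{i<n}\delta_i^2=O_p(1).\tag{4.4}$$

Indeed, $|\delta_i|\le-\ln(1-e^{-\lambda(z_i-z_n)})$, and this bound decreases in $\lambda$. It thus suffices to take $\lambda=a/\kappa$ with fixed $\kappa\in[1,2)$. There the bound is at most $y_n/(y_i-y_n)=O_p(1)/y_i$, uniformly in $i<n$, and $\sum y_i^{-2}=O_p(1)$ by the form of $f_n$.

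Now choose $\alpha$ with $\delta_n=-\lambda$. This point lies in $J$, since $D=O_p(\lambda a)$. Using $\ln(1+\varepsilon)\le\varepsilon$ in (4.1), we obtain

$$\ell(\alpha)-\ell(\alpha_0)\ge\sum|\delta_i|\Bigl(1+\frac{z_i-\bar z}{\lambda s_z^2}\Bigr)-\frac{\sum\delta_i^2}{2\lambda^2s_z^2}\ge\lambda-a-O_p(1).$$

The last step uses (4.4) and the fact that all the brackets are positive with probability tending to one. By Theorem 2, 2), we get $\hat\alpha>0$ and $R\to+\infty$. This argument needs only $\lambda=O(\sqrt n)$ and the event $N=1$. □

The nominal 95% profile likelihood interval for the threshold accepts $\alpha_0$ when $R^2\le3.84$. Its limiting coverage is 95% in case 1). At $\lambda=a$ it is $P(\chi_2^2\le3.84)=85\%$, and it is zero once $\lambda\ge a+1.96$. All this happens in a range where the PRM exists and is unique with probability tending to one.

### 4.2 The Shape

Let $\hat\lambda$ be the shape at the PRM. By Theorem 1, 1), $\hat\lambda^2\le n-1$. Define

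$$\lambda^*=\begin{cases}\hat\lambda\sqrt{1-\hat\lambda^2/n}&\text{if }N=1,\\ \sqrt{B_+}&\text{if }N\ne1\text{ and }B_+\ge B_-,\\ -\sqrt{B_-}&\text{otherwise.}\end{cases}$$

The inverse Fisher information for the shape, derived in the Appendix, is

$$\omega^2(\lambda)=\frac{\lambda^2}2+\frac{\lambda^4}{e^{\lambda^2}(1+\lambda^2)-1-2\lambda^2},\qquad\omega^2(0)=\frac23 .$$

**Theorem 4** The following hold as $n\to\infty$.

1) Uniformly over all $(\lambda,\mu,\sigma)$, $\ \sqrt n(\lambda^*-\lambda)/\omega(\lambda)\Rightarrow N(0,1)$.

2) If $\limsup|\lambda|/\sqrt n<1/2$, then $\sqrt n(\hat\lambda-\lambda)/\omega(\lambda)\Rightarrow N(0,1)$ if and only if $\lambda=o(n^{1/4})$.

3) If $|\lambda|/\sqrt n\to c\in(0,1/2)$, then, in probability,

$$\hat\lambda/\lambda\to\Bigl(\frac2{1+\sqrt{1-4c^2}}\Bigr)^{1/2}>1.\qquad■$$

*Proof.* For bounded shapes, 1) and 2) follow from the regular expansion in the preceding proof. Let $\lambda\to\infty$, and pass to a subsequence of one of the four types in Theorem 3 along which $\lambda/\sqrt n$ has a limit. If this limit is infinite, then $P(N=0)\to1$.

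On the event $N=1$, we have $\sum_{i<n}\delta_i^2=O_p(1)$ at the PRM. In case 1) this follows from $\nu\hat\alpha=O_p(1)$ and $\sum x_i^{-2}=O_p(\nu^2)$. In the other cases it follows from (4.4) when $\hat\alpha\ge0$. If $\hat\alpha<0$ in case 2), use $|\delta_i|\le|t|/y_i$ instead. The triangle inequality now gives

$$\sqrt{nB}=\lambda\{\chi+o_p(1)\}.\tag{4.5}$$

By (2.3) and Theorem 1, 1), together with $1\le V\le D_*$,

$$B=V(1-V/n)\{1+O(\ln^2n/n)\}.$$

Since $\hat\lambda=\sqrt V$, we obtain $\sqrt n\,\lambda^*=\lambda\{\chi+o_p(1)\}$.

The event $N=0$ matters only when $\lambda/\sqrt n$ stays away from zero. Then (4.4), with $\alpha\uparrow x_n$, gives (4.5) for $B_+$, while $B_-\to0$. So the same formula for $\lambda^*$ holds. As $\chi-\sqrt n\Rightarrow N(0,1/2)$ and $\omega^2\sim\lambda^2/2$, statement 1) follows.

On $N=1$, the difference $\hat\lambda-\lambda^*$ lies between $\hat\lambda^3/(2n)$ and $\hat\lambda^3/n$. Also $\lambda^*\le\hat\lambda\le\sqrt2\lambda^*$ with probability tending to one. Thus $\sqrt n(\hat\lambda-\lambda^*)/\omega$ is positive and of exact order $\lambda^2/\sqrt n$, which proves 2).

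For 3), the ratio $v=\hat\lambda^2/n$ satisfies $v\le1/2$ and $v(1-v)\to c^2$. Solving for $v$ gives the limit. □

Statement 1) implies $\omega(\lambda^*)/\omega(\lambda)\to1$. The interval $\lambda^*\pm1.96\,\omega(\lambda^*)/\sqrt n$ therefore has limiting coverage 95% uniformly over the whole parameter space, whether or not a PRM exists. Letting $c\uparrow1/2$ in 3) shows that the leading term $n/2$ in Theorem 1, 3) cannot be reduced.

## 5 NUMERICAL COMPARISONS

### 5.1 Data Examples

Table I applies the criterion of Theorem 2, 1) to Data 4, 5 and 6 of Komori and Hirose (2004). In Data 4 and 5 the maximum lies very close to the singularity, and in Data 6 there is none. In all three sets $v_-<0.3$.

TABLE I  The existence criterion.

| | $n$ | $v_+$ | $n/4$ | PRM reported |
|---|---|---|---|---|
| Data 4 | 20 | 2.8 | 5.0 | yes |
| Data 5 | 20 | 4.3 | 5.0 | yes |
| Data 6 | 10 | 4.3 | 2.5 | no |

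The criterion agrees with the reported outcome each time. Data 5 is close to the boundary. For it the correction in Theorem 4 changes $\hat\lambda=2.51$ to $\lambda^*=2.08$.

### 5.2 Existence Rates

Table II compares $P(4\lambda^2\chi^2_{n-1}\le n^2)$ with the rates simulated by the same authors.

TABLE II  Existence rate from Theorem 2, with the simulated rate in parentheses.

| $n$ | $\lambda=1.25$ | $1.5$ | $1.75$ | $2.0$ |
|---|---|---|---|---|
| 10 | .93 (.71) | .73 (.56) | .48 (.40) | .29 (.28) |
| 15 | 1.00 (.96) | .97 (.87) | .81 (.73) | .55 (.54) |
| 20 | 1.00 (1.0) | 1.00 (.98) | .97 (.93) | .84 (.80) |

The formula is optimistic in such small samples, but it locates the fall of the rate. The largest difference in a row decreases from $0.22$ at $n=10$ to $0.04$ at $n=20$.

## 6 DISCUSSION

The lognormal density vanishes faster than any power at its threshold, which makes the model regular for each fixed $\lambda$. A sample, however, sees the density only down to its smallest observations. On that scale the formula for $f_n$ shows a power law $y^{\kappa_n-1}$, with $\kappa_n\approx\sqrt{2\ln n}/\lambda$.

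This explains why the critical exponents $2$ and $1$ of Woodroofe (1974) and Smith (1985) reappear. The limit in Theorem 3, 2) is of the type which Woodroofe found for a fixed power. The values $\lambda=a/2$ and $\lambda=a$ are also the known transitions for the sums $\sum e^{\lambda z_i}$ of the random energy model (Bovier, Kurkova and Löwe, 2002; Ben Arous, Bogachev and Molchanov, 2005). Our treatment of the score uses the same kind of truncation.

The analogy with a fixed power fails for $\kappa_n<1$. There a power law makes the likelihood increase towards the smallest observation. The lognormal likelihood keeps a relative maximum, because of the quadratic term in (4.2). That maximum disappears only when the smallest observation inflates the fitted variance through (2.3), which happens at $\lambda=\sqrt n/2$.

Theorems 2–4 are asymptotic, and we have given no rates of convergence. The equivalence in Theorem 3 concerns the signed root. We have not constructed a uniformly valid interval for the threshold, nor treated censored or grouped data.

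## 7 SUMMARY

We have shown that the three-parameter lognormal likelihood has at most one relative maximum with probability tending to one, uniformly over the parameter space. Its existence is asymptotically equivalent to $\max(v_+,v_-)<n/4$. The existence rate falls from one to zero in a window of constant width around $|\lambda|=\sqrt n/2$.

The signed likelihood root for the threshold is asymptotically standard normal exactly when $\limsup\lambda^2/\ln n\le1/2$, and we have found its limits beyond that point. The estimate of the shape loses its centring at order $n^{1/4}$ and its relative consistency at order $n^{1/2}$. The corrected estimate $\lambda^*$ is defined for every sample and attains the Fisher variance uniformly.

## APPENDIX

On the lower branch, $\ell=-(n/2)\ln V-\sum w_i$. Put $r_i=1/(x_i-\alpha)$, so that $q_i=r_i/\langle r\rangle$. With primes denoting derivatives in $\alpha$,

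$$r_i'=r_i^2,\qquad S_i'=r_i-\langle r\rangle,\qquad V'=2\langle rS\rangle.$$

Hence

$$\ell'=\frac nV\langle r(V-S)\rangle=\frac{n\langle r\rangle}V(V-M).\tag{A.1}$$

At a point where $M=V$,

$$\ell''=\frac nV\Bigl\{\langle r^2(V-S-1)\rangle+2\langle r\rangle\langle rS\rangle+\langle r\rangle^2\Bigr\}=-\frac{n\langle r\rangle^2}V\,Q.\tag{A.2}$$

The formulas for the upper branch follow by reflection.

To compute $\omega$, use as parameters the threshold and the mean and standard deviation of $\ln(X-\alpha)$. At $X=e^{\lambda Z}$ their scores are

$$\xi=e^{-\lambda Z}(1+Z/\lambda),\qquad Z/\lambda,\qquad(Z^2-1)/\lambda.$$

Gaussian integration gives

$$E\xi^2=\frac{e^{2\lambda^2}(1+\lambda^2)}{\lambda^2},\qquad E\xi Z=\frac{e^{\lambda^2/2}}\lambda,\qquad E\xi(Z^2-1)=-2e^{\lambda^2/2}.$$

The efficient information for the threshold is therefore

$$\mathcal I=\lambda^{-2}e^{\lambda^2}\{e^{\lambda^2}(1+\lambda^2)-1-2\lambda^2\}.$$

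The entry of the inverse information matrix for the shape is $\lambda^2/2+\lambda^2e^{\lambda^2}/\mathcal I=\omega^2(\lambda)$. The value at $\lambda=0$ follows by continuity.
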